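# Posetal Games with Slack: Tight Tower Bounds on Indifference Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a posetal game, each player compares outcomes through a partially ordered set of metrics. Zanardi et al. proposed adding an indifference threshold, or *slack*, to each metric. We determine how much slack is compatible with the existence of a pure Nash equilibrium. We consider finite games in which all priorities fit into one poset of $d$ metrics, and each metric has an exact potential with values in $[0,1]$. The thresholds are capped at $\delta$ and may be tuned to the game. An equilibrium then exists with all thresholds above a positive bound that is independent of the numbers of players and actions. For fixed $d\ge3$ and small $\delta$, the reciprocal of the best such bound is a tower of exponentials. If the poset has a least element, the tower has height $d-1$, with $\Theta(1/\delta)$ on top. For every other poset, even one with no priorities, it has height $d-2$, with $\Theta(1/\delta^2)$ on top.

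## I. Introduction

A vehicle that ranks lane keeping above comfort will brake hard to avoid leaving its lane by a millimeter. Few designers want this behavior, and the usual remedy is to treat small differences in a metric as ties.

Zanardi et al. [1] introduced posetal games and gave sufficient conditions for a pure Nash equilibrium (NE). In their conclusions they suggest this remedy, in the form of lexicographic semiorders. We ask how far equilibrium existence extends in that direction.

Thresholds fixed in advance can create preference cycles [5]. On the other hand, small enough thresholds change no comparison in a given finite game. The question is therefore quantitative. A designer sees the whole game and may choose any thresholds up to $\delta$. How small must one of them be for an equilibrium to exist?

The answer is extreme already for three metrics with values in $[0,1]$. We construct a two-player game, with at most $8192$ and $20$ actions, that has a pure NE without slack. It has none for any choice of the three thresholds between $10^{-1600}$ and $1/20$.

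### A. Related Work

The order on outcomes used in posetal games comes from rulebooks [2]. Lexicographic driving games were studied in [3], and continuous games with ordered objectives in [4].

Indifference thresholds go back to Luce [6], and Tversky [5] showed that their lexicographic combination can cycle. Later work studies alternative ways to combine semiorders or other relations, and the resulting choice rules [7]–[9]. Tolerances also arise in leximin optimization. Abernethy et al. [10] show that an arbitrarily small tolerance can lead far from the exact optimum. Hartman et al. [11] obtain an acyclic relation by applying a threshold to gains only. We know of no earlier size-independent bound, upper or lower, on thresholds that are tuned to the instance so that an undominated outcome or an equilibrium exists.

Our existence proof iterates a pigeonhole argument over scales. This idea is familiar from the strong regularity lemma [12] and the finite convergence principle [13]. Our lower bounds play the role that Gowers' theorem [14] plays for graph regularity, although the constructions are different.

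### B. Statement of Contribution

For games with consistent priorities and normalized exact potentials, we provide three results.

- Some positive slack is always compatible with a pure NE, uniformly in the size of the game.
- For a chain of $d\ge2$ metrics and $\delta\le1/16$, the reciprocal of the guaranteed slack is a tower of height $d-1$ with $1/\delta+O(\log(1/\delta))$ on top.
- For every fixed poset and small $\delta$, we find the exact height of the tower, and its top up to a constant factor. The priorities affect the height only through whether there is a least element.

The lower bounds hold for a single player with only personal metrics, a case included in the existence theorem of [1]. They also hold for identical-interest games with two actions per player, where best responses always exist.

*Manuscript organization.* Sec. II defines preferences and games with slack. Sec. III states the results and proves the existence guarantees. Sec. IV constructs the matching examples and discusses their scope.

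## II. Preliminaries

We write $\log$ for the base-2 logarithm and $\mathbf e_k$ for the $k$-th unit vector. Towers are defined by $T_0(x)=x$ and $T_{j+1}(x)=2^{T_j(x)}$.

### A. Preferences with slack

A *preference* $\mathsf P$ is a partial order on a set $\mathcal M$ of $d$ metrics. Higher elements have higher priority, and all metrics are minimized. A *least element* is a metric below all the others. A *slack* is a vector $\varepsilon\in\mathbb R_{\ge0}^{\mathcal M}$ of thresholds.

**Definition 1 (Improvement).** Let $v\in\mathbb R^{\mathcal M}$ be a change of outcome. Metric $k$ is a *gain* if $v_k<-\varepsilon_k$, and a *loss* if $v_k>\varepsilon_k$. The change $v$ is an *$\varepsilon$-improvement* for $\mathsf P$ if it has a gain and every loss lies strictly below some gain. A point $x$ of a set $S\subseteq\mathbb R^{\mathcal M}$ is *$\varepsilon$-stable* if no $y-x$ with $y\in S$ is an $\varepsilon$-improvement.

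For $\varepsilon=0$ this is the strict rulebook order of [1], [2]. For a chain it is Tversky's lexicographic semiorder. The refinement principle of [1] carries over.

**Lemma 2.** Let $\mathsf P'$ be obtained from $\mathsf P$ by adding priorities. A point that is $\varepsilon$-stable for $\mathsf P'$ is $\varepsilon$-stable for $\mathsf P$.

*Proof.* Gains and losses do not depend on the order. Hence every improvement for $\mathsf P$ is one for $\mathsf P'$. ∎

### B. Games with slack

Thresholds refer to magnitudes, so we use a cardinal notion of aligned objectives: each metric has an exact potential [15].

**Definition 3 ($\mathsf P$-game).** A *$\mathsf P$-game* is specified as follows.

- There are finitely many players, each with a finite non-empty action set. The set of profiles is $\Gamma$.
- Player $i$ has metrics $m_i^k:\Gamma\to\mathbb R$ for $k\in\mathcal M_i\subseteq\mathcal M$, and a preference $\mathsf P_i$ on $\mathcal M_i$. Every priority of $\mathsf P_i$ is a priority of $\mathsf P$.
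- There is a map $\phi:\Gamma\to[0,1]^{\mathcal M}$ such that a unilateral deviation of player $i$ changes $\phi^k$ and $m_i^k$ by the same amount for $k\in\mathcal M_i$, and leaves $\phi^k$ unchanged for $k\notin\mathcal M_i$.

After normalization, personal metrics have such potentials. So do sums of symmetric pairwise costs, such as proximity penalties, among the players who hold the metric.

**Definition 4 (Guaranteed slack).** A profile is an *$\varepsilon$-NE* if no player $i$ has a deviation that changes her metrics by an $\varepsilon$-improvement for $\mathsf P_i$. For $0<\delta<1$, the *guaranteed slack* $s(\mathsf P,\delta)$ is the supremum of all $\eta\le\delta$ such that every $\mathsf P$-game has an $\varepsilon$-NE for some $\varepsilon\in[\eta,\delta]^{\mathcal M}$.

A $0$-NE is a weak pure NE in the sense of [1]. The next lemma reduces the study of $s$ to sets of outcomes.

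**Lemma 5.**

(a) In a $\mathsf P$-game, if $\phi(\gamma)$ is $\varepsilon$-stable in $\phi(\Gamma)$, then $\gamma$ is an $\varepsilon$-NE.

(b) Let $S\subset[0,1]^{\mathcal M}$ be finite and non-empty. There is a $\mathsf P$-game that, for every $\varepsilon$, has an $\varepsilon$-NE only if $S$ has an $\varepsilon$-stable point. It can be chosen to have one player, or to have identical interests and two actions per player.

*Proof.* (a) An improving deviation changes $\phi$ by an $\varepsilon$-improvement for $\mathsf P$.

(b) For one player, take $S$ as the action set. For two actions, we use the syndrome map of a Hamming code. Choose a surjection $\pi:\mathbb F_2^r\to S$, and introduce one player for each $u\in\mathbb F_2^r$, with action $\gamma_u\in\{0,1\}$. Give every player the preference $\mathsf P$ and the metrics $\phi(\gamma)=\pi(\sum_u\gamma_uu)$. From any profile, every point of $S$ is reached by the deviation of some player. So the outcome of an $\varepsilon$-NE is $\varepsilon$-stable. ∎

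In particular, every $\mathsf P$-game has a $0$-NE: minimize $\phi$ lexicographically along a linear extension of $\mathsf P$. The one-player game also shows that allowing player-specific thresholds would not change $s$.

## III. The Guaranteed Slack of a Preference

**Theorem 6.** If $\mathsf P$ is a chain of $d\ge2$ metrics and $\delta\le1/16$, then
$$T_{d-1}\big(1/\delta-8\big)\ \le\ \frac1{s(\mathsf P,\delta)}\ \le\ T_{d-1}\big(\lceil1/\delta\rceil+3\log\lceil1/\delta\rceil\big).$$

**Theorem 7.** For every $d\ge2$ there are $c_d,\delta_d>0$ such that the following holds for all $\delta\le\delta_d$ and all preferences $\mathsf P$ on $d$ metrics.

(i) If $\mathsf P$ has a least element, then
$$T_{d-1}(c_d/\delta)\le 1/s(\mathsf P,\delta)\le T_{d-1}(2/\delta).$$

(ii) If $\mathsf P$ has no least element and $d\ge3$, then
$$T_{d-2}(c_d/\delta^2)\le 1/s(\mathsf P,\delta)\le T_{d-2}(7/\delta^2).$$

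The remaining preferences are a single metric and two incomparable metrics. For these $s=\delta$, because with all thresholds equal to $\delta$ every improvement lowers the sum of the metrics.

### A. On the existence of NE with slack

Fix $\delta\le1/16$. For the induction we need a point that remains stable when the set of alternatives grows.

**Definition 8 (Tame preference).** Let $N\ge1/\delta$ be an integer. A preference is *$N$-tame* if the following holds for all non-empty finite sets $S_0\subseteq\dots\subseteq S_N\subset[0,1]^{\mathcal M}$. There are $j<N$, $x\in S_j$ and $\varepsilon\in[1/N,\delta]^{\mathcal M}$ such that $x$ is $\varepsilon$-stable in $S_{j+1}$.

Taking all $S_j=\phi(\Gamma)$ shows that an $N$-tame preference has $s\ge1/N$.

**Lemma 9.** A single metric is $\lceil1/\delta\rceil$-tame. Two incomparable metrics are $\lceil6/\delta^2\rceil$-tame.

*Proof.* For one metric, the numbers $\min S_j$ are non-increasing and lie in $[0,1]$. So $\min S_j-\min S_{j+1}\le1/N\le\delta$ for some $j$. Take $x=\min S_j$ and $\varepsilon=\delta$.

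For two metrics, let $F(x)=(1+x_1)(1+x_2)\in[1,4]$. For each $j$, let $x$ minimize $F$ on $S_j$, and put $\varepsilon_k=\frac\delta2(1+x_k)\in[\delta/2,\delta]$. An improvement $y-x$ has a gain and no loss, so
$$F(y)<(1-\delta/2)(1+\delta/2)F(x).$$
If $S_{j+1}$ contained such a $y$ for every $j<N$, then $\min_{S_N}F<4(1-\delta^2/4)^N\le4\exp(-3/2)<1$, which is impossible. ∎

**Lemma 10.** Let $\mathsf P^+$ be obtained from $\mathsf P$ by adding a metric $0$ above all others. If $\mathsf P$ is $N$-tame, then $\mathsf P^+$ is $N^22^N$-tame.

*Proof.* Put $\theta=1/(N2^N)$ and consider sets $S_0\subseteq\dots\subseteq S_{N/\theta}$. Let $a_j$ be the minimum of metric $0$ on $S_j$. Split the sequence into $1/\theta$ blocks of $N$ steps. For some block, starting at $j$, we have $a_j-a_{j+N}\le\theta$. Write $a=a_{j+N}$.

For $0\le i\le N$, let $K_i$ be the projection onto the metrics of $\mathsf P$ of
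$$\{y\in S_{j+i}:\ y_0\le a+2^i\theta\}.$$
These sets are non-empty and nested. By tameness, there are $i<N$, thresholds in $[1/N,\delta]$ for the metrics of $\mathsf P$, and a point $x\in S_{j+i}$ with $x_0\le a+2^i\theta$ whose projection is stable in $K_{i+1}$. Set $\varepsilon_0=2^i\theta$, which lies in $[\theta,\delta]$.

Suppose that $y\in S_{j+i+1}$ and that $y-x$ is an improvement for $\mathsf P^+$. Metric $0$ is not a gain, since $y_0\ge a\ge x_0-\varepsilon_0$. It is not a loss, since nothing lies above it. Hence the projection of $y-x$ is an improvement for $\mathsf P$. Also $y_0\le x_0+\varepsilon_0\le a+2^{i+1}\theta$, so the projection of $y$ lies in $K_{i+1}$. This contradicts the choice of $x$. ∎

*Proof of the upper bounds in Theorems 6 and 7.* Let $\psi(N)=N+3\log N$. For $N\ge3$,
$$\psi(N^22^N)\le3N^22^N\le2^{\psi(N)}.$$
So placing a chain of $r$ metrics above an $N$-tame preference gives $1/s\le T_r(\psi(N))$.

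Starting from one metric proves the upper bound in Theorem 6. By Lemmas 2 and 5, this bound holds for every preference on $d$ metrics. Since $\psi(\lceil1/\delta\rceil)\le2/\delta$, case (i) follows.

A preference without a least element has two distinct minimal elements. It can therefore be refined to a chain of $d-2$ metrics above two incomparable ones. Since $\psi(\lceil6/\delta^2\rceil)\le7/\delta^2$, case (ii) follows. ∎

## IV. Games Without Equilibria

### A. Blocking sets

Our examples are Minkowski sums of curves. A few curves rule out each region of slack vectors, and the difficulty is to cover all regions while keeping the sum inside the unit cube. All thresholds in the constructions are positive.

**Definition 11 (Blocking).** A change $v$ is *clear* for $\varepsilon$ if, for some $k$, we have $v_k<-\varepsilon_k$, and $v_l<\varepsilon_l$ for every $l$ that is not strictly below $k$. It is *flat* if it has a gain and $v_l<\varepsilon_l$ for every $l$.

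A *move* from a point $x$ of a set $X$ is a vector $y-x$ with $y\in X$. The set $X$ *blocks* $\varepsilon$ if it has a clear move from each of its points. Its *width* in metric $k$ is $\sup_{x,y\in X}|x_k-y_k|$.

A flat change is clear for every preference, and a clear change is an improvement.

**Lemma 12.** Let $X=X_1+\dots+X_r$ be a sum of non-empty compact sets.

(a) If the sum of some of the $X_i$ blocks $\varepsilon$, then so does $X$.

(b) If $X$ has width at most $1$ in every metric and blocks every $\varepsilon\in[\eta,\delta]^{\mathcal M}$, then $s(\mathsf P,\delta)\le\eta$.

*Proof.* (a) Move in those summands and keep the others fixed.

(b) Translate $X$ into $[0,1]^{\mathcal M}$. For $y\in X$, the pairs $(x,\varepsilon)$ such that $y-x$ is clear for $\varepsilon$ form an open set. These open sets cover the compact set $X\times[\eta,\delta]^{\mathcal M}$. Let $S\subseteq X$ index a finite subcover. Then $S$ has no $\varepsilon$-stable point for any $\varepsilon\in[\eta,\delta]^{\mathcal M}$, and Lemma 5(b) applies. ∎

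### B. Lexicographic preferences

*Proof of the lower bound in Theorem 6.* Number the metrics $1,\dots,d$ from the top. Put $q=2-\delta$, and define
$$u_d=1/\delta,\qquad u_k=2^{(1-7\delta)u_{k+1}},\qquad \eta_k=1/u_k.$$
Since $1-7\delta\ge9/16$ and $u_d\ge16$, all $u_k\ge1/\delta$. For $k<d$, let
$$X_k=\big\{t\,\mathbf e_k-(1+\delta)\,\eta_{k+1}\log_q(t)\,\mathbf e_{k+1}:\ \delta\eta_k\le t\le3\delta\big\}.$$

*1) Widths.* The width of $X_k$ in metric $k$ is at most $3\delta$. We have $\log q\ge1-\delta$, and $\log(3u_k)\le(1-7\delta)u_{k+1}+2\le(1-5\delta)u_{k+1}$. So its width in metric $k+1$ is
$$(1+\delta)\,\eta_{k+1}\log_q(3u_k)\le\frac{(1+\delta)(1-5\delta)}{1-\delta}\le1-3\delta.\tag{1}$$
Thus $\sum_kX_k$ has width at most $1$ in every metric.

*2) Blocking.* Let $\varepsilon\in[\eta_1,\delta]^{\mathcal M}$, and take the least $k\ge1$ with $\varepsilon_{k+1}\le\eta_{k+1}$. It exists because $\eta_d=\delta$, and it satisfies $\varepsilon_k\ge\eta_k$. Consider the point of $X_k$ with parameter $t$.

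- If $t>\delta\eta_k+\varepsilon_k$, move to $\delta\eta_k$. Metric $k$ is a gain, and the only other metric that changes lies below it.
- Otherwise $t\le(1+\delta)\varepsilon_k$. Move to $qt\le3\delta$. Metric $k$ rises by $(1-\delta)t<\varepsilon_k$, and metric $k+1$ falls by $(1+\delta)\eta_{k+1}>\varepsilon_{k+1}$.

Both moves are clear. By Lemma 12, $1/s\ge u_1$.

*3) Growth.* Let $r_k=(1-7\delta)u_k-1$. Then $r_k\ge r_d=1/\delta-8\ge8$, and $r_k\ge\frac98\,2^{r_{k+1}}-1\ge2^{r_{k+1}}$. Hence $u_1\ge r_1\ge T_{d-1}(1/\delta-8)$. ∎

**Remark 13 (Two metrics per player suffice).** Both moves preserve the grid of parameters $t=\delta\eta_kq^i$, $i\ge0$. By (1), this grid has at most $u_{k+1}$ points. Let player $k$ choose a grid point of $X_k$, let $\phi$ be the translated sum of the choices, and give player $k$ only the metrics $\phi^k$ and $\phi^{k+1}$, in that order. This game with $d-1$ players has no $\varepsilon$-NE for any $\varepsilon\in[\eta_1,\delta]^{\mathcal M}$.

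For $d=3$ and $\delta=1/20$ we get $u_3=20$, $u_2=8192$ and $u_1=2^{5324.8}>10^{1600}$. This is the example from the introduction.

### C. Trading incomparable metrics

The first move above uses a priority to excuse a large loss. Without priorities, we combine two kinds of curves. A *converter* either improves the outcome or supplies a small decrease in one metric. An *amplifier* turns that decrease into an improvement, even when it is of second order in the thresholds.

**Lemma 14 (Converter).** Let $0<\eta\le\mu\le1/10$ and $\tau>0$. The curve
$$H(k,l;\tau,\eta,\mu)=\{t\,\mathbf e_k-2\tau\log(t)\,\mathbf e_l:\ \eta\le t\le3\mu\}$$
has width at most $3\mu$ in $k$ and at most $2\tau\log(1/\eta)$ in $l$. If $\eta\le\varepsilon_k\le\mu$, then from each point it has a move $v$ of one of two types:
$$\text{(U)}\quad v_k<\varepsilon_k,\ \ v_l=-\tau;\qquad\qquad\text{(D)}\quad v_k<-\varepsilon_k,\ \ v_l=2\tau.$$

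*Proof.* The widths are immediate. If $t\le2\varepsilon_k$, move to $\sqrt2\,t\le3\mu$, which gives (U). Otherwise move to $t/2>\eta$, which gives (D). ∎

**Lemma 15 (Logarithmic amplifier).** Let $0<\eta\le\varepsilon_a\le\varepsilon_b\le\alpha/5$ and $\tau>\varepsilon_b^2/\alpha$. From each of its points, the curve
$$A(a,b;\alpha,\eta)=\{t\,\mathbf e_a-\alpha\ln(t)\,\mathbf e_b:\ \eta\le t\le2\alpha\}$$
has a move $w$ such that $w-\tau\mathbf e_b$ is flat.

*Proof.* Put $\rho=\varepsilon_b/\alpha\le1/5$, so that $\tau>\alpha\rho^2$.

If $\rho t<\varepsilon_a$, then $t<\alpha$, and we move to $(1+\rho)t\le2\alpha$. We get $w_a=\rho t<\varepsilon_a$. Since $\ln(1+\rho)\ge\rho-\rho^2$, we also get $w_b-\tau<-\alpha\rho=-\varepsilon_b$.

If $\rho t\ge\varepsilon_a$, then $t\ge5\eta$, and we move to $t\exp(-\rho-\rho^2)\ge\eta$. Since $\exp(-\rho-\rho^2)<1-\rho$, we get $w_a<-\rho t\le-\varepsilon_a$. Moreover $w_b-\tau=\alpha(\rho+\rho^2)-\tau<\varepsilon_b$. ∎

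Together with an amplifier, one converter handles all values of $\varepsilon_b$ between $2\tau$ and $\sqrt{\alpha\tau}$. A doubly logarithmic number of converters therefore handles all scales. This is what lets each metric add a level to the tower.

**Lemma 16 (Three metrics).** Let $a,b,c$ be distinct metrics, and let $0<\eta\le\beta\le\mu\le1/10$. There is a non-empty compact set, supported on these metrics, with the following properties.

- Its widths in $a$, $b$ and $c$ are at most $10\beta$, $\ 7\beta\log(1/\eta)$ and $3\mu\log(4\log(1/\eta))$, respectively.
- It has a flat move from each point whenever $\eta\le\varepsilon_a\le\varepsilon_b\le\beta$ and $\eta\le\varepsilon_c\le\mu$.

*Proof.* Put $\alpha=5\beta$, $\ \theta_i=2^{-2^i}/8$ and $I=\lceil\log\log(1/\eta)\rceil$. Take
$$A(a,b;\alpha,\eta)+\sum_{i=0}^{I}H(c,b;\alpha\theta_i,\eta,\mu).$$
The width bounds follow from $2\alpha\le1$, $\ \sum_i\theta_i\le1/8$ and $I+1\le\log(4\log(1/\eta))$.

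Let $\rho=\varepsilon_b/\alpha\in[\eta,1/5]$. Since $2\theta_I\le\eta/4$, there is a least $i\le I$ with $2\theta_i<\rho$. If $i=0$, then $\rho^2\le1/25<\theta_0$. If $i>0$, then $\rho^2\le4\theta_{i-1}^2=\theta_i/2$. In both cases $\tau=\alpha\theta_i$ satisfies
$$\varepsilon_b^2/\alpha<\tau<\varepsilon_b/2.$$
Apply Lemma 14 to the $i$-th converter. A move of type (D) is flat, because $2\tau<\varepsilon_b$. A move of type (U) becomes flat when we add the move from Lemma 15. ∎

The exponent $2$ in Theorem 7(ii) comes from a second amplifier, which acts on the metric with the smaller threshold.

**Lemma 17 (Parabolic amplifier).** Let $0<\varepsilon_b\le\varepsilon_c\le\delta<\kappa/2$ and $\tau\ge2\delta^2/\kappa$. From each of its points, the curve
$$Z(b,c)=\{(t^2/\kappa)\,\mathbf e_b-t\,\mathbf e_c:\ 0\le t\le\kappa\}$$
has a move $w$ such that $w-\tau\mathbf e_b$ is flat.

*Proof.* There are three cases.

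- Suppose $2t\varepsilon_c/\kappa\le\varepsilon_b$. Then $t\le\kappa/2$. Move to $t+h$. For $h=\varepsilon_c$ we have $t+h<\kappa$ and $w_b-\tau\le\varepsilon_b+\delta^2/\kappa-\tau<\varepsilon_b$. Both strict inequalities persist for a slightly larger $h$, which makes $c$ a gain.
- Suppose $2t\varepsilon_c/\kappa>\varepsilon_b$ and $t\ge\varepsilon_c$. Move to $t-h$. For $h=\varepsilon_c$ we have $w_b-\tau<-\varepsilon_b+\delta^2/\kappa-\tau<-\varepsilon_b$. This persists for a slightly smaller $h$, which gives $w_c<\varepsilon_c$.
- Suppose $2t\varepsilon_c/\kappa>\varepsilon_b$ and $t<\varepsilon_c$. Then $\varepsilon_b<2\delta^2/\kappa\le\tau$, so $w=0$ works. ∎

### D. Arbitrary preferences

*Proof of the lower bounds in Theorem 7.* We build a sum $X$ and show that any slack it does not block has a very small entry.

*1) Scales.* Put $\kappa=1/(7d^4)$, $\ \tau=2\delta^2/\kappa$ and $\eta_1=\delta$. Define
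$$\eta_2=\begin{cases}2^{-\kappa/\delta}&\text{in case (i)},\\ 3\tau&\text{in case (ii)},\end{cases}\qquad\qquad\eta_{j+1}=2^{-\kappa/\eta_j}\quad(j\ge2).$$
For $\delta$ small enough in terms of $d$, this sequence is decreasing, $\delta<\kappa/2$, and $2^{\kappa/(2\delta)}\ge2/\kappa$. For such $\delta$ we may also assume
$$\eta_j\log(1/\eta_{j+1})\le\kappa\quad\text{for all }j\ge1.\tag{2}$$
Indeed, (2) is an equality except for $j=1$ in case (ii), where the left side tends to $0$ with $\delta$.

*2) The sum.* Let $X$ be the sum of the following sets.

- For each $3\le j\le d$ and each ordered triple $(a,b,c)$ of distinct metrics, take the set $X_j(a,b,c)$ of Lemma 16 with $(\eta,\beta,\mu)=(\eta_j,\eta_{j-1},\eta_{j-2})$.
- In case (i), let $z$ be the least element, and take $H(k,z;2\delta,\eta_2,\delta)$ for each $k\ne z$.
- In case (ii), take $H(k,l;\tau,\eta_3,\delta)$ and $Z(k,l)$ for each ordered pair of distinct metrics.

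By (2), the widths of $X_j(a,b,c)$ in $a$ and $b$ are at most $10\delta\le5\kappa$ and $7\kappa$. Its width in $c$ is at most
$$3\eta_{j-2}\log(4\kappa/\eta_{j-1})\le3\eta_{j-2}\log(1/\eta_{j-1})\le3\kappa.$$
The other summands have widths at most $4\kappa$. There are at most $d^4$ summands, so $X$ has width at most $1$ in every metric.

*3) Blocking.* Suppose that $X$ does not block some $\varepsilon\in[\eta_d,\delta]^{\mathcal M}$. Number the metrics so that $\varepsilon_1\ge\dots\ge\varepsilon_d$. We derive the contradiction $\varepsilon_d<\eta_d$.

For $3\le j\le d$ we have the implication
$$\varepsilon_{j-2}\le\eta_{j-2}\ \text{ and }\ \varepsilon_{j-1}\le\eta_{j-1}\quad\Longrightarrow\quad\varepsilon_j<\eta_j,\tag{3}$$
since otherwise $X_j(j,j-1,j-2)$ would block $\varepsilon$. We also know that $\varepsilon_1\le\eta_1$.

*Case (i).* Suppose $\varepsilon_k\ge\eta_2$ for some $k\ne z$, and consider $H(k,z;2\delta,\eta_2,\delta)$. A move of type (U) is flat, because $2\delta>\varepsilon_z$. A move of type (D) is clear, because $z$ lies below $k$. So this curve would block $\varepsilon$. It follows that at most one threshold is at least $\eta_2$, and hence $\varepsilon_2<\eta_2$. Now (3) gives $\varepsilon_d<\eta_d$.

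*Case (ii).* If $\varepsilon_2\le\eta_2$, then (3) gives $\varepsilon_d<\eta_d$. So assume $\varepsilon_2>\eta_2=3\tau$. Lemma 17, applied to $Z(2,1)$ with $-v_2$ in place of $\tau$, gives the following fact.

> $(\ast)$ If $v_1=0$, $\ v_2\le-\tau$, and $v_k<\varepsilon_k$ for all $k\ge3$, then from each point $Z(2,1)$ has a move $w$ such that $v+w$ is flat.

First, we claim that $\varepsilon_3<\eta_3$. Otherwise Lemma 14 applies to $H(3,2;\tau,\eta_3,\delta)$. A move of type (D) is flat, because $2\tau<\varepsilon_2$. A move of type (U) is completed by $(\ast)$. So the sum of this converter and $Z(2,1)$ would block $\varepsilon$.

Second, if $d\ge4$, we claim that $\varepsilon_4<\eta_4$. Otherwise let $\varepsilon'$ be $\varepsilon$ with $\varepsilon_2$ lowered to $\eta_2$. From each point, $X_4(4,3,2)$ has a move $v$ that is flat for $\varepsilon'$. If metric $3$ or $4$ is a gain, then $v$ is flat for $\varepsilon$ too. If not, then $v_2<-\eta_2<-\tau$, and $(\ast)$ completes $v$. So $X_4(4,3,2)+Z(2,1)$ would block $\varepsilon$.

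These two claims, with (3) for $j\ge5$, give $\varepsilon_d<\eta_d$.

*4) Growth.* By Lemma 12, $1/s\ge1/\eta_d$. Put $r_j=\kappa/(2\eta_j)$. Whenever $\eta_{j+1}=2^{-\kappa/\eta_j}$, we have $r_{j+1}=\frac\kappa2\,2^{2r_j}\ge2^{r_j}$. Therefore $1/s\ge r_d\ge T_{d-1}(\kappa/(2\delta))$ in case (i), and $1/s\ge r_d\ge T_{d-2}(\kappa^2/(12\delta^2))$ in case (ii). We can take $c_d=\kappa^2/12$. ∎

### E. Discussion

*Size of the examples.* The towers concern guarantees that are uniform in the size of the game, and hard instances must be large. A $\mathsf P$-game with $n$ profiles has an $\varepsilon$-NE with all thresholds in $[2^{1-n}\delta,\delta]$.

To see this, sort the gaps between consecutive values of $\phi^k$ in increasing order. Start from $\varepsilon_k=2^{1-n}\delta$, and add the next gap to $\varepsilon_k$ as long as that gap is at most $\varepsilon_k$. Each addition at most doubles $\varepsilon_k$. At the end, two values are tied exactly when only added gaps separate them. The values thus form ordered clusters, and a lexicographic minimum of the cluster indices, along a linear extension of $\mathsf P$, is stable.

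*The role of exact potentials.* The conditions in [1] constrain only the signs of changes, and we do not claim our existence guarantee under them. Agreement of signs in each metric is not enough. Take two players with binary actions, let $p\in\{0,1\}$ be the parity of the profile, and let both rank metric $a$ above metric $b$. For $0<\xi\le\delta$, put
$$m_1^a=\xi p,\qquad m_2^a=p,\qquad m_1^b=m_2^b=1-p.$$
Without slack, both players prefer $p=0$. With any thresholds in $[\xi,\delta]$, Player 1 prefers $p=1$, and the game becomes matching pennies. Here $\xi$ can be arbitrarily small.

*Avoiding the tower.* The tower arises because gains and losses share one threshold. Suppose instead that gains count beyond $\delta$ and losses count beyond $K^{-h}$, where $K=2d/\delta$ and $h$ is the size of the longest chain of $\mathsf P$. Then the standard weighting argument gives an equilibrium.

Give metric $k$ the weight $\omega_k=K^{h-\mathsf r(k)}$, where the rank $\mathsf r(k)$ is the size of the longest chain with bottom element $k$, as in [1]. Let $k$ be the heaviest gain of an improvement. Every loss has weight at most $\omega_k/K$, so the weighted sum of the potentials changes by less than $-\delta\omega_k+d\omega_k/K+d/K\le0$. A minimizer of this sum is therefore an equilibrium.

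## V. Conclusions

For posetal games with consistent priorities and normalized exact potentials, pure equilibria survive the addition of suitably tuned indifference thresholds. In the worst case, the smallest threshold must be the reciprocal of a tower, and we determined the height of that tower for every preference. Removing all priorities lowers the height by at most one, so the cost is governed by the number of metrics. A designer who needs usable thresholds with a size-independent guarantee can aggregate down to very few metrics, or use separate thresholds for gains and losses.

We did not optimize the constants $c_d$ and $\delta_d$. For general posets, the regime of fixed $\delta$ and growing $d$ remains open. For chains it is covered by Theorem 6.

## References

[1] A. Zanardi, G. Zardini, S. Srinivasan, S. Bolognani, A. Censi, F. Dörfler, and E. Frazzoli, "Posetal games: Efficiency, existence, and refinement of equilibria in games with prioritized metrics," arXiv:2111.07099, 2021.

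[2] A. Censi, K. Slutsky, T. Wongpiromsarn, D. Yershov, S. Pendleton, J. Fu, and E. Frazzoli, "Liability, ethics, and culture-aware behavior specification using rulebooks," in *Proc. ICRA*, 2019.

[3] A. Zanardi, E. Mion, M. Bruschetta, S. Bolognani, A. Censi, and E. Frazzoli, "Urban driving games with lexicographic preferences and socially efficient Nash equilibria," *IEEE Robotics and Automation Letters*, 2021.

[4] D. H. Lee, L. Peters, and D. Fridovich-Keil, "You can't always get what you want: Games of ordered preference," arXiv:2410.21447, 2024.

[5] A. Tversky, "Intransitivity of preferences," *Psychological Review*, vol. 76, 1969.

[6] R. D. Luce, "Semiorders and a theory of utility discrimination," *Econometrica*, vol. 24, 1956.

[7] M. Pirlot and P. Vincke, "Lexicographic aggregation of semiorders," *Journal of Multi-Criteria Decision Analysis*, vol. 1, 1992.

[8] P. Manzini and M. Mariotti, "Choice by lexicographic semiorders," *Theoretical Economics*, vol. 7, 2012.

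[9] N. Houy and K. Tadenuma, "Lexicographic compositions of multiple criteria for decision making," *Journal of Economic Theory*, vol. 144, 2009.

[10] J. Abernethy, R. E. Schapire, and U. Syed, "Lexicographic optimization: Algorithms and stability," arXiv:2405.01387, 2024.

[11] E. Hartman, A. Hassidim, Y. Aumann, and E. Segal-Halevi, "Leximin approximation: From single-objective to multi-objective," arXiv:2303.12506, 2023.

[12] N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy, "Efficient testing of large graphs," *Combinatorica*, vol. 20, 2000.

[13] T. Tao, "Soft analysis, hard analysis, and the finite convergence principle," in *Structure and Randomness*, American Mathematical Society, 2008.

[14] W. T. Gowers, "Lower bounds of tower type for Szemerédi's uniformity lemma," *Geometric and Functional Analysis*, vol. 7, 1997.

[15] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, 1996.
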